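\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ny}{\mathsf{N}}
\newcommand{\uf}{u^{\mathrm f}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\res}{res}

\begin{document}

\title{Fewer updates, finer meshes: an asymptotic Nyquist law for event-triggered predictive control near unstable equilibria and periodic orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many mesh points per unit time a predictive controller needs in order to achieve a long mean inter-update time $\tau$. The plant operates near an equilibrium or periodic orbit whose linearization is analytic in time, is stabilized by an analytic gain, and has dominant exponent $\lambda>0$. The rest of the model is a small nonlinear time-varying term, analytic in state and input, whose content above temporal frequency $\omega$ is of relative size at most $e^{-w(\omega)}$, with $w$ concave. Noise is of size $e^{-\kappa\tau}$ with $\kappa>\lambda$. We prove that the least worst-case number of instants per unit time at which the model must be evaluated is $\frac{1}{2\pi\tau}\int_0^\tau w^{-1}(\lambda s)\dd s$, up to a relative change in $\lambda$ that vanishes as first $\tau\to\infty$ and then the small term tends to zero. For models analytic in a time strip of half-width $a$, the optimal product of update rate and mesh rate is therefore asymptotically $\lambda/(4\pi a)$. The lower bound holds for all deterministic transcriptions, causal triggers and warm starts that access the model by evaluation. It is attained by a graded, conformally mapped Gauss collocation scheme that satisfies the constraints in continuous time.
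\end{abstract}

\section{Introduction}

An implementation of nonlinear model predictive control (NMPC) runs on two clocks. One decides how often the optimal control problem is solved. The other is the mesh, which decides how finely time is resolved within a solve and so fixes the size of the nonlinear program (NLP). Event- and self-triggered control \cite{heemels} slow down the first clock by letting the plant follow a stored prediction for as long as possible \cite{montestruque,lunze}.

Faqir and Kerrigan \cite{faqir} showed that the two clocks cannot be set independently, because numerical error in the prediction can itself fire the trigger. They bound the inter-update time (IUT) from below in terms of the tolerance of a mesh refinement scheme, and infer a trade-off between frequent cheap solves and rare accurate ones. Their bounds are sufficient conditions for one family of methods and are not converted into a cost. This leaves open what the trade-off is, and whether a better transcription, a better trigger or warm starting could change it. They also argue that numerical error has structure and should not be handled like a disturbance.

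For communication, questions of this kind are answered by data-rate theorems. Local stabilization needs a bit rate set by the unstable eigenvalues of the linearization \cite{nair}, and \cite{khojasteh} quantifies the information carried by event times. These results give the controller the exact flow for free. Information-based complexity charges for evaluations of a differential equation \cite{traub,kacewicz}, but on a fixed interval and without feedback. In MPC, meshes that coarsen along the horizon are used in \cite{paiva,grune}. Recent work tunes such meshes automatically \cite{schneider}, combines them with reduced communication \cite{mingoia}, or regulates the mean update rate \cite{zhu}. We know of no earlier lower bound on the mesh that a given update rate requires.

We give such a bound and a scheme that attains it. Suppose that the part of the model above temporal frequency $\omega$ has relative size $e^{-w(\omega)}$, and that open-loop errors grow like $e^{\lambda t}$. When the next update is a time $s$ away, the model matters down to the level $e^{-\lambda s}$, that is, up to the frequency $w^{-1}(\lambda s)$. The optimal mesh has one point per period of this frequency, which is half its Nyquist rate. A mean IUT of $\tau$ therefore costs $\Ny(\lambda\tau)$ points per unit time, where
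\begin{equation}\label{eq:N}
\Ny(Y):=\frac{1}{2\pi}\int_0^1 w^{-1}(Y\sigma)\dd\sigma .
\end{equation}
For models analytic in a strip of half-width $a$ we have $w(\omega)=a\omega$, and the law reads
\begin{equation}\label{eq:product}
(\text{updates per unit time})\times(\text{mesh points per unit time})\;\approx\;\frac{\lambda}{4\pi a}.
\end{equation}

The law is local, worst-case and asymptotic. It concerns deterministic schemes, small nonlinear terms that are analytic in state and input, long IUTs and correspondingly small noise. It counts the instants at which a time-varying model is evaluated, and not arithmetic operations. The two bounds match for equilibria and periodic orbits. For other references they involve the two ends of the dominant spectral interval of the linearization.

Several tools come from numerical analysis. Hiding an analytic function between quadrature nodes with a Blaschke product is classical \cite{andersson,sugihara,goda}. For one solve of a scalar linear plant, the constant in \eqref{eq:product} corresponds to Andersson's optimal quadrature exponent \cite{andersson}. Our change of time variable is that of Kosloff and Tal-Ezer \cite{kosloff}, analysed for quadrature in \cite{hale}, and our superconvergence argument follows \cite[Sec.~II.7]{hairer}. The new ingredients are a construction that defeats an adaptive feedback scheme for all time with a single model, and an analysis of nonlinear collocation that attains the same constant for every concave $w$.

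Section~\ref{sec:prelim} describes the plant, the class of schemes and the approximation results we use. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} constructs the matching scheme. Section~\ref{sec:law} combines the two and finds the best IUT when updates have a price. Section~\ref{sec:example} applies the results to a pendulum.

\section{Preliminaries}\label{sec:prelim}

We study the plant
\begin{equation}\label{eq:plant}
\dot x=f(t,x,u)+v,\qquad y=x+\theta,\qquad f(t,x,u)=A(t)x+B(t)u+g(t,x,u),
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$, disturbance $|v|\le\hat v$ and measurement noise $|\theta|\le\hat\theta$. Norms are Euclidean. The controller must enforce the path constraint
\begin{equation}\label{eq:con}
|(x(t),u(t))|\le 1,\qquad \forall t\ge0 .
\end{equation}

\subsection{Smoothness and Instability of the Model}

A \emph{smoothness profile} is a continuous, concave, increasing and unbounded function $w:[0,\infty)\to[0,\infty)$ with $w(0)=0$. We fix one and put $\omega_j:=w^{-1}(j)$. The ratios $j/\omega_j$ are non-increasing and tend to $a_\infty:=\lim_{\omega\to\infty}w(\omega)/\omega$. The function $\Ny$ is convex and vanishes at zero, so
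\begin{equation}\label{eq:scale}
\Ny(kY)\ge k\Ny(Y),\qquad \forall k\ge1 .
\end{equation}

Let $\mathbb D:=\{z\in\mathbb C^{n+m}:|z|<2\}$ and $S_b:=\{t\in\mathbb C:|\im t|<b\}$. All holomorphic maps below are real for real arguments. A holomorphic map $\bar g:\mathbb C\times\mathbb D\to\mathbb C^n$ has \emph{bandwidth} $\omega$ if $|\bar g(t,z)|\le Me^{\omega|\im t|}$ for some $M$. By the Phragm\'en--Lindel\"of principle one may take $M=\sup_{\R\times\mathbb D}|\bar g|$ \cite[Ch.~6]{boas}.

\begin{definition}[Model class]
The class $\G(\rho)$ consists of the maps $g:\R\times\mathbb D\to\mathbb C^n$ with $|g|\le\rho$ such that, for every $\omega>0$, some $\bar g$ of bandwidth $\omega$ satisfies $|g-\bar g|\le\rho e^{-w(\omega)}$ on $\R\times\mathbb D$.
\end{definition}

We always take $\rho\le1$. Every $g\in\G(\rho)$ is continuous, and is holomorphic in $z=(x,u)$. By Cauchy's estimate it is $\rho$-Lipschitz in $z$ on $|z|\le1$. The profiles $a\log(1+\omega)$, $a\omega^\beta$ with $0<\beta<1$, and $a\omega$ describe finitely smooth, Gevrey and analytic time dependence, respectively.

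\begin{assumption}\label{as:lin}
The matrices $A(t)$, $B(t)$ and a gain $K(t)$ are bounded and holomorphic on $S_{b_0}$ for some $b_0>a_\infty$. The system $\dot x=A_K(t)x$, where $A_K:=A+BK$, is uniformly exponentially stable.
\end{assumption}

Fix $\bar b\in(a_\infty,b_0)$ and an integer $j_0\ge1$ such that $j/\omega_j\le\bar b$ for all $j\ge j_0$. Let $\Phi(t,s)$ be the transition matrix of $\dot x=A(t)x$.

\begin{assumption}\label{as:exp}
There are numbers $0<\lambda_-\le\lambda_+$ with the following properties.
\begin{enumerate}
\item For every $\mu>\lambda_+$ there is $c$ such that $\|\Phi(t,s)\|\le ce^{\mu(t-s)}$ for $t\ge s$.
\item For every $\nu<\lambda_-$ close enough to $\lambda_-$ there are $c,\gamma>0$ and non-zero projections $P(t)$ with $\Phi(t,s)P(s)=P(t)\Phi(t,s)$ such that, with $Q:=I-P$,
\[
\|\Phi(t,s)P(s)\|\le ce^{\nu(t-s)-\gamma|t-s|}\quad(t\le s),\qquad
\|\Phi(t,s)Q(s)\|\le ce^{\nu(t-s)-\gamma|t-s|}\quad(t\ge s).
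\]
\end{enumerate}
\end{assumption}

One may take $[\lambda_-,\lambda_+]$ to be the top interval of the dichotomy spectrum \cite{sacker}, provided it is positive. If $A$ is constant or periodic, then $\lambda_-=\lambda_+$ is the largest real part of an eigenvalue or Floquet exponent. Both assumptions hold for every constant stabilizable pair $(A,B)$ with an eigenvalue in the open right half-plane.

Throughout, $c$ denotes constants that may depend on $A,B,K,w$ and on the parameters fixed at the start of a proof or construction. They never depend on $\tau$, $\rho$, $g$ or the scheme.

\subsection{Event- and Self-Triggered Schemes}

A lower bound is stronger the more it allows, so we use a broad definition.

\begin{definition}[Scheme]
A \emph{scheme} is a deterministic rule with update times $0=t_0<t_1<\cdots$. At time $t_k$ the controller does the following.
\begin{enumerate}
\item It receives the whole record of $y$ on $[0,t_k]$.
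\item It adaptively selects finitely many instants $q\in\R$, called \emph{nodes}. For each it obtains the entire map $f(q,\cdot,\cdot)$ and, where it exists, $\partial_tf(q,\cdot,\cdot)$.
\item It issues a measurable input on $[t_k,\infty)$, which is applied until $t_{k+1}$.
\end{enumerate}
The trigger that determines $t_{k+1}$ is any causal function of $y$ and of the controller's data. Memory and arithmetic are unlimited. All problem data may be used in the design, except that $g$ is accessed only through the nodes.
\end{definition}

This covers collocation, shooting and quadrature-based residual methods, with any mesh refinement, NLP solver and warm start, and with event-, self- or time-triggered updates. For a collocation method the nodes are the collocation points. The time dependence of $g$, which may come from a reference, a forecast or a scheduled parameter, is essential: a model known to be time-invariant is revealed by a single node.

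A scheme is \emph{safe} if, for all $g\in\G(\rho)$, all $v,\theta$ within their bounds and all $|x(0)|\le\rho$, the update times do not accumulate and \eqref{eq:con} holds. Let $U(t)$ be the number of updates in $[0,t]$, and let $N(t)$ be the number of nodes selected at these updates. The \emph{update rate} and \emph{mesh rate} are
\[
R:=\sup\,\limsup_{t\to\infty}\frac{U(t)}{t},\qquad C:=\sup\,\limsup_{t\to\infty}\frac{N(t)}{t},
\]
where the suprema are over $g$, $v$, $\theta$ and $x(0)$.

\begin{problem}[\textbf{Minimum mesh rate}]\label{prob}
Given $\tau$, find the infimum $C^*(\tau)$ of $C$ over all safe schemes with $R\le1/\tau$.
\end{problem}

Noise is amplified exponentially between updates, whatever the mesh. We therefore study long IUTs at noise levels of the form $e^{-\kappa\tau}$.

\subsection{Direct Collocation \& Approximation}

Let $E_r:=\{\sin\zeta:|\im\zeta|\le r\}$ be the filled ellipse with foci $\pm1$ and semi-axes $\cosh r$ and $\sinh r$. Let $\Pi$ denote interpolation at the $p$ Gauss--Legendre points. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $[-1,1]$. We use four classical facts \cite{trefethen,devore}, in which $0<r'<r$ are fixed.
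\begin{itemize}
\item[(F1)] Let $\psi$ be holomorphic and bounded by $M$ on $E_r$. Its Chebyshev series truncated to degree $p-1$ is within $cMe^{-rp}$ of $\psi$ on $[-1,1]$, and is bounded by $cM$ on $E_{r'}$. The error of $p$-point Gauss quadrature for $\psi$ is at most $cMe^{-2rp}$.
\item[(F2)] $\|\Pi\psi\|_2\le\sqrt2\|\psi\|_\infty$. Hence $\|\psi-\Pi\psi\|_2\le2\sqrt2\|\psi-q\|_\infty$ for every polynomial $q$ of degree less than $p$.
\item[(F3)] A polynomial $q$ of degree less than $p$ is bounded by $pe^{rp}\|q\|_2$ on $E_r$.
\item[(F4)] A function with H\"older-$\frac12$ norm $M$ is uniformly within $cMp^{-1/2}$ of a polynomial of degree less than $p$.
\end{itemize}
We also need the following form of a theorem of Bernstein and Akhiezer \cite{akhiezer}.

\begin{lemma}\label{lem:strip}
There is an absolute constant $c_0\ge1$ with the following property. If $\varphi$ is holomorphic and bounded by $M$ on $S_b\times\mathbb D$, then for every $\omega>0$ it is within $c_0Me^{-b\omega}$, on $\R\times\mathbb D$, of a map of bandwidth $\omega$.
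\end{lemma}
\begin{proof}
Rescale time so that $b=1$. If $\omega\le1$, use the zero map. Otherwise fix a smooth $\vartheta$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Apply to $\varphi$, in the variable $t$, the Fourier multiplier $1-\vartheta(\xi-\omega)-\vartheta(-\xi-\omega)$. It is smooth, even and supported in $[-\omega,\omega]$, so the result has bandwidth $\omega$.

For $\frac12\le b'<1$, the multiplier $\vartheta(\xi-\omega)$ applied to $\varphi$ equals the multiplier $\vartheta(\xi-\omega)e^{-b'\xi}$ applied to $\varphi(\cdot-\mathrm ib')$. The latter multiplier is $e^{-b'\omega}$ times a translate of the Schwartz function $\vartheta(\xi)e^{-b'\xi}$. Its kernel therefore has $L^1$ norm at most an absolute constant times $e^{-b'\omega}$. The other error term is symmetric. Now let $b'\to1$.
\end{proof}

\section{Minimum Mesh Rate}\label{sec:lower}

We hide a forcing term between the nodes and let the plant amplify it. The first lemma shows that the nonlinearity cannot undo the amplification.

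\begin{lemma}\label{lem:amp}
Let Assumptions~\ref{as:lin} and~\ref{as:exp} hold. Fix $\nu$ and $P$ as in Assumption~\ref{as:exp}, and $W\ge1$. There are $\rho_1,c_1>0$ with the following property. Let $g\in\G(\rho)$ with $\rho\le\rho_1$, let $T\ge s+W$, and let $\xi$ be a unit vector in the range of $P(s)$. Let $\phi\ge0$ be integrable and zero outside $[s-W,s+W]$. Suppose two solutions of \eqref{eq:plant} on $[s-W,T]$ have the same input and initial state, and their additive terms $v$ differ by $\phi(t)\Phi(t,s)\xi$. If both satisfy the constraint \eqref{eq:con} on this interval, then
\[
\mathfrak m:=\int\phi\dd t\le c_1e^{-\nu(T-s)} .
\]
\end{lemma}
\begin{proof}
The difference $d$ of the solutions satisfies $|d|\le2$ and $\dot d=(A+E)d+\phi\,\Phi(\cdot,s)\xi$, with $\|E(t)\|\le\rho$. Put $s':=s+W$. Gronwall's inequality gives $|d|\le c\mathfrak m$ on $[s-W,s']$. Variation of constants then gives $|d(s')-\mathfrak m\Phi(s',s)\xi|\le c\rho\mathfrak m$. The vector $\Phi(s',s)\xi$ lies in the range of $P(s')$ and has norm at least $1/c$. For small $\rho$ it follows that
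\begin{equation}\label{eq:kick}
|d(s')|\ge\mathfrak m/c,\qquad |Q(s')d(s')|\le c\rho\mathfrak m .
\end{equation}
For $t\in[s',T]$ we integrate $Qd$ forwards and $Pd$ backwards:
\[
d(t)=\Phi(t,s')Q(s')d(s')+\Phi(t,T)P(T)d(T)+\int_{s'}^t\Phi(t,\sigma)(QEd)(\sigma)\dd\sigma-\int_t^T\Phi(t,\sigma)(PEd)(\sigma)\dd\sigma .
\]
Let $M:=\max_{[s',T]}e^{-\nu(t-s')}|d(t)|$. Assumption~\ref{as:exp} and \eqref{eq:kick} yield
\[
M\le c\rho\mathfrak m+ce^{-\nu(T-s')}+c\rho M .
\]
Since $\mathfrak m\le cM$ by \eqref{eq:kick}, both terms containing $\rho$ are absorbed on the left when $\rho$ is small. The claim follows.
\end{proof}

\begin{theorem}[Minimum mesh rate]\label{th:lower}
Let Assumptions~\ref{as:lin} and~\ref{as:exp} hold, and let $\kappa>0$ and $\eta\in(0,1)$. There is $\rho_0>0$ such that, for each $\rho\in(0,\rho_0]$, the following holds for all sufficiently large $\tau$. If $\hat v\ge e^{-\kappa\tau}$, then every safe scheme with $R\le1/\tau$ has
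\[
C\ge\Ny\big((1-\eta)\lambda_-\tau\big).
\]
\end{theorem}

\begin{proof}
Fix a small $\epsilon\in(0,\frac1{10})$ and $\nu\in((1-\epsilon)\lambda_-,\lambda_-)$ as in Assumption~\ref{as:exp}. Put $\Gamma:=\epsilon\nu\tau$. A \emph{level} is an integer $j$ with $j_0\le j\le\nu\tau$. Let $b_j>0$ be the right derivative of $w$ at $\omega_j$. Concavity gives
\begin{equation}\label{eq:tangent}
w(\omega)\le j+b_j(\omega-\omega_j),\qquad\forall\omega\ge0 .
\end{equation}
Taking $\omega=0$ shows that $b_j\omega_j\le j$, and so $b_j\le\bar b$.

\emph{Step 1: local density of nodes.}
Since $\int_\R\log|\tanh t|\dd t=-\pi^2/4$, the function
\[
k_b(t):=-\frac1{\pi b}\log\Big|\tanh\frac{\pi t}{4b}\Big|
\]
is a probability density. If the random variable $Z$ has density $k_1$, then $bZ$ has density $k_b$. Define
\[
H(t):=\frac1{2L}\Pr\big(\bar b|Z|\ge|t|-L\big),
\]
where $L\ge\max\{1,\bar b\}$ is so large that $\int H=1+\bar b\,\mathbb E|Z|/L\le1+\epsilon$. For $b\le\bar b$, the mean of $k_b(\cdot-q)$ over $[s-L,s+L]$ is at most $H(s-q)$.

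For a finite set $\Q\subset\R$ put
\[
D_\Q(s):=\sum_{q\in\Q}H(s-q),\qquad \mathcal B_{\Q,b}(t):=\prod_{q\in\Q}\tanh^2\frac{\pi(t-q)}{4b}.
\]
The product is bounded by $1$ on $S_b$, is non-negative on $\R$, and has a double zero at each point of $\Q$. Its logarithm on $\R$ is $-2\pi b\sum_qk_b(t-q)$. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
\frac1{2L}\int_{s-L}^{s+L}\mathcal B_{\Q,b}\dd t\ge e^{-2\pi bD_\Q(s)},\qquad 0<b\le\bar b .
\end{equation}

\emph{Step 2: hidden forcing terms.}
Fix $W\ge L$ with $\epsilon\nu W^2\ge2\kappa L^2$, and let $\rho_0$ be the constant $\rho_1$ of Lemma~\ref{lem:amp}. Call $(s,j)$ a \emph{gap} of $\Q$ if $j$ is a level and $2\pi D_\Q(s)\le\omega_j$. Given a gap, choose a unit vector $\xi$ in the range of $P(s)$ and define
\[
\phi(t):=\exp\Big(b_j\omega_j-j-2\Gamma-\Gamma\frac{(t-s)^2}{L^2}\Big)\mathcal B_{\Q,b_j}(t),\qquad \varphi(t):=\phi(t)\Phi(t,s)\xi .
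\]
On $S_{b_j}$ the matrix $\Phi(t,s)$ is holomorphic in $t$, with norm at most $ce^{c|\re t-s|}$. The Gaussian factor there has modulus at most $\exp(\Gamma-\Gamma(\re t-s)^2/L^2)$. When $\Gamma\ge4L^2$, half of this Gaussian decay absorbs the growth of $\Phi$ and leaves a factor $ce^{-(\re t-s)^2}$. The other half is at most $e^{-\kappa\tau}$ when $|\re t-s|\ge W$. Hence
\begin{align}
|\varphi(t)|&\le ce^{b_j\omega_j-j-\Gamma}e^{-(\re t-s)^2}, && t\in S_{b_j},\label{eq:p1}\\
|\varphi(t)|&\le ce^{-\Gamma}e^{-\kappa\tau}e^{-(t-s)^2}, && t\in\R,\ |t-s|\ge W.\label{eq:p2}
\end{align}
By \eqref{eq:jensen} and the definition of a gap,
\begin{equation}\label{eq:p3}
\int_{s-W}^{s+W}\phi\dd t\ge e^{-j-3\Gamma}.
\end{equation}

To \emph{insert} the gap into a pair $(g,v)$ means to add $\varphi$ to $g$, and to subtract $\varphi$ from $v$ outside $[s-W,s+W]$. This leaves the data returned at the nodes in $\Q$ unchanged. It changes the right-hand side of \eqref{eq:plant} only on $[s-W,s+W]$.

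Start from $(g^0,0)$ with any $g^0\in\G(\rho/2)$, and insert finitely or infinitely many gaps whose centres are at least $W$ apart. We claim that the resulting pair is admissible for large $\tau$. By \eqref{eq:p2}, $|v|\le ce^{-\Gamma}e^{-\kappa\tau}\le\hat v$. By \eqref{eq:p1}, the sum of the terms of level $j$ converges locally uniformly on $S_{b_j}$ and is bounded by $ce^{b_j\omega_j-j-\Gamma}\le ce^{-\Gamma}$. Lemma~\ref{lem:strip} and \eqref{eq:tangent} place this sum in $\G(ce^{-\Gamma})$. There are at most $\nu\tau$ levels, so $g-g^0\in\G(c\tau e^{-\Gamma})\subseteq\G(\rho/2)$. This proves the claim.

\emph{Step 3: forcing updates.}
Take a safe scheme, $x(0)=0$ and $\theta=0$. We construct pairs $(g^k,v^k)$ recursively, starting from $(g^0,0)$. In the run with $(g^k,v^k)$, let $t_k$ be the update with index $k$, and let $\Q_k$ be the set of all nodes selected at $t_0,\dots,t_k$. Among the gaps $(s,j)$ of $\Q_k$ with $s\ge t_k+2W$, choose one, $(s_k,j_k)$, that minimizes the \emph{deadline}
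\[
T(s,j):=s+(j+4\Gamma)/\nu .
\]
A minimizer exists because $D_{\Q_k}$ is continuous and tends to zero at infinity. Let $T_k$ be the minimum. For large $\tau$ we have $T_k\ge s_k+W$.

If the run has an update in $(t_k,T_k]$, keep the pair unchanged. Otherwise insert the gap $(s_k,j_k)$ to obtain $(g^{k+1},v^{k+1})$. By causality the new run coincides with the old one on $[0,s_k-W]$. In particular, the same input is issued at $t_k$, and the next update comes after $s_k-W$. All later centres therefore exceed $s_k+W$, so every pair we construct is admissible by Step~2.

If the new run also had no update in $(t_k,T_k]$, Lemma~\ref{lem:amp} would apply to the two runs. With \eqref{eq:p3} it would give $e^{-j_k-3\Gamma}\le c_1e^{-j_k-4\Gamma}$, which is false for large $\tau$. In both cases, then,
\begin{equation}\label{eq:deadline}
t_{k+1}\le T_k .
\end{equation}

Let $(g^\infty,v^\infty)$ contain all the insertions. It is admissible by Step~2. The terms inserted at stages $k,k+1,\dots$ vanish to second order on $\Q_k$ and do not change the right-hand side of \eqref{eq:plant} before $t_k+W$. The run with $(g^\infty,v^\infty)$ therefore has exactly the update times $t_k$ and the node sets $\Q_k$. By safety, $t_k\to\infty$.

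\emph{Step 4: counting nodes.}
With $[\cdot]_+$ the positive part, define
\[
\zeta(\sigma):=\frac1{2\pi}w^{-1}\big([\min\{\nu\sigma-4\Gamma,\nu\tau\}-j_0-1]_+\big),\qquad \Psi(T):=\int_{-\infty}^{T-2W}\zeta(\sigma)\dd\sigma ,
\]
where $j_0$ is the integer fixed in Section~\ref{sec:prelim}. The function $\zeta$ is non-decreasing and vanishes for $\sigma\le0$. Thus $\Psi$ is convex, $\Psi(0)=0$, and $\Psi(T)/T$ is non-decreasing.

We claim that $D_{\Q_k}(s)\ge\zeta(t_{k+1}-s)$ for $s\in[t_k+2W,t_{k+1}]$. Put $Y:=\min\{\nu(t_{k+1}-s)-4\Gamma,\nu\tau\}$. If $Y\le j_0+1$ there is nothing to prove. Otherwise $j:=\lceil Y\rceil-1$ is a level, and $T(s,j)<t_{k+1}\le T_k$ by \eqref{eq:deadline}. By minimality of $T_k$, the pair $(s,j)$ is not a gap. Hence $2\pi D_{\Q_k}(s)>\omega_j\ge w^{-1}(Y-1)$, which proves the claim.

The sets $\Q_k$ increase with $k$. Integrating the claim and using convexity gives
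\[
(1+\epsilon)N(t_k)\ge\int_\R D_{\Q_k}\dd s\ge\sum_{i<k}\Psi(t_{i+1}-t_i)\ge k\,\Psi(t_k/k).
\]
Since $R\le1/\tau$, we have $\liminf t_k/k\ge\tau$. Dividing by $t_k$ therefore yields $(1+\epsilon)C\ge\Psi(\tau)/\tau$. For large $\tau$,
\[
\frac{\Psi(\tau)}{\tau}=\frac1{2\pi\nu\tau}\int_0^{\nu(\tau-2W)-4\Gamma-j_0-1}w^{-1}(Y)\dd Y\ge(1-5\epsilon)\,\Ny\big((1-5\epsilon)\nu\tau\big).
\]
By \eqref{eq:scale}, $C\ge\Ny\big((1-5\epsilon)^2(1+\epsilon)^{-1}\nu\tau\big)$. This is the assertion if $\epsilon$ is small enough in terms of $\eta$.
\end{proof}

The proof varies only an additive function of time, whose size tends to zero as $\tau\to\infty$. The bound therefore persists when the nonlinearity $g^0$ is known exactly and only a small previewed forcing term has to be evaluated. Nodes selected at earlier updates are counted once and remain available for ever, so neither warm starting nor computing ahead avoids the bound.

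A uniform mesh must meet the largest local demand everywhere.

\begin{corollary}[Uniform meshes]\label{cor:uniform}
In the setting of Theorem~\ref{th:lower}, a safe scheme with $R\le1/\tau$ whose nodes all lie on a grid $h\mathbb Z$ has $1/h\ge w^{-1}((1-\eta)\lambda_-\tau)/(2\pi)$.
\end{corollary}
\begin{proof}
Since $H$ is unimodal and at most $\frac12$, we have $D_{\Q_k}\le(1+\epsilon)/h+\frac12$. Let $j:=\lfloor(1-5\epsilon)\nu\tau\rfloor$. If $2\pi(1+\epsilon)/h+\pi\le\omega_j$, then $(t_k+2W,j)$ is a gap at every stage. By \eqref{eq:deadline}, every IUT is then at most $2W+(1-\epsilon)\tau<\tau$, which contradicts $R\le1/\tau$. Hence $2\pi/h>(\omega_j-\pi)/(1+\epsilon)$. Convexity of $w^{-1}$ gives the claim for small $\epsilon$ and large $\tau$.
\end{proof}

\section{Graded Collocation}\label{sec:upper}

We now construct an NMPC scheme that attains the bound. Fix $\epsilon\in(0,\frac1{10})$ and put
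\[
\mu:=(1+\epsilon)\lambda_+,\qquad\alpha:=\sin\frac{(1-\epsilon)\pi}{2}.
\]
Choose $r>0$ with $\alpha\cosh r<1$, and let $r':=(1-\epsilon)r$. Starting from $s_0=0$, and for as long as $s_i<\tau$, define
\begin{equation}\label{eq:mesh}
J_i:=\big\lceil\mu(\tau-s_i)+\epsilon\lambda_+\tau\big\rceil,\qquad
\ell_i:=\frac{(1-\epsilon)^2\pi J_i}{r\,\omega_{J_i}},\qquad
p_i:=\Big\lceil\frac{J_i}{2r'}\Big\rceil,\qquad s_{i+1}:=s_i+\ell_i .
\end{equation}
Segment $i$ has length $\ell_i$, has $p_i$ nodes, and will be solved to accuracy $e^{-J_i}$. When $J_i\ge j_0$ we have $\ell_i\le\bar\ell:=\pi\bar b/r$.

At the update $t_k$ we parameterize segment $i$ by
\begin{equation}\label{eq:map}
t(\sigma):=t_k+s_i+\frac{\ell_i}2\Big(1+\frac{\arcsin(\alpha\sigma)}{\arcsin\alpha}\Big),\qquad\sigma\in[-1,1].
\end{equation}
This map \cite{kosloff} spreads the Gauss points almost evenly over the segment. Primes denote derivatives in $\sigma$. The prediction $\tilde x$ is continuous, and on segment $i$ it is a polynomial in $\sigma$ of degree at most $p_i$. The input is pre-stabilized in the usual way \cite{rossiter}:
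\begin{equation}\label{eq:input}
u=K(t)\tilde x+\uf_i(\sigma).
\end{equation}
The offsets $\uf_i$ are decision variables. They range over any non-empty compact set of real polynomials of a fixed degree that are bounded by $\rho$ on $E_r$. The input \eqref{eq:input} is open-loop, since it uses $\tilde x$ and not $x$. The constraints of the NLP are $\tilde x(t_k)=y(t_k)$ and
\begin{equation}\label{eq:coll}
\tilde x'=t'f(t,\tilde x,u),\qquad|(\tilde x,u)|\le1\qquad\text{at the $p_i$ Gauss points of each segment.}
\end{equation}
The cost may be any continuous function of the decision variables, because the guarantees below hold at every feasible point. Algorithm~\ref{alg} closes the loop with the prediction-error trigger used in \cite{faqir}.

\begin{algorithm}[ht]
\caption{Event-Triggered NMPC on a Graded Mesh}\label{alg}
\begin{algorithmic}[1]
\State Build the mesh \eqref{eq:mesh} and set $t_0\gets0$
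\For{$k=0,1,2,\dots$}
\State Minimize the cost subject to $\tilde x(t_k)=y(t_k)$, \eqref{eq:input} and \eqref{eq:coll}
\State Apply $u$ until $|y(t)-\tilde x(t)|\ge\Delta$ or $t=t_k+\tau$, and call this time $t_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

We first analyse one segment and drop the index $i$. The residual is $\res(t):=\dot{\tilde x}(t)-f(t,\tilde x(t),u(t))$.

\begin{lemma}\label{lem:seg}
Let Assumption~\ref{as:lin} hold. There are $\chi_0>0$ and $\bar J$, independent of the position of the segment, with the following property. Let $J\ge\bar J$, $g\in\G(\rho)$ and $\xi\in\R^n$, with $\chi:=\max\{|\xi|,\rho\}\le\chi_0$. For every offset $\uf$, exactly one polynomial $\tilde x$ of degree at most $p$ starts at $\xi$ and satisfies \eqref{eq:coll}. Let $x^\sharp$ solve $\dot x^\sharp=f(t,x^\sharp,u)$ from $\xi$ with the input \eqref{eq:input}. Then $|(x^\sharp,u)|\le1$ on the segment, and
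\begin{equation}\label{eq:seg}
\int|\res|\dd t+\max|x^\sharp-\tilde x|\le c\ell e^{-J/2},\qquad\quad |x^\sharp-\tilde x|\le c\ell e^{-J}\quad\text{at the right endpoint.}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: an analytic surrogate for $g$.}
Let $\bar g_0:=0$. For $j\ge1$ let $\bar g_j$ have bandwidth $\omega_j$ and satisfy $|g-\bar g_j|\le\rho e^{-j}$ for real $t$. Then $|\bar g_j-\bar g_{j-1}|\le4\rho e^{-j}e^{\omega_j|\im t|}$. Put $b:=(1-\epsilon)J/\omega_J$, which is at most $\bar b$ if $\bar J\ge j_0$. For $j\le J$ we have $b\omega_j\le(1-\epsilon)j$. Summing over $j$ shows that $\bar g:=\bar g_J$ satisfies
\begin{equation}\label{eq:sur}
|\bar g|\le4\rho/\epsilon\quad\text{for }|\im t|\le b,\qquad\quad|g-\bar g|\le\rho e^{-J}\quad\text{for }t\in\R .
\end{equation}
The surrogate is used only in the analysis.

Since $\alpha\cosh r<1$, the map \eqref{eq:map} is holomorphic near $E_r$, with $|t'|+|t''|\le c\ell$ on $E_r$. Since $\alpha E_r\subseteq E_r$, it satisfies $|\im t(\sigma)|\le\ell r/(2\arcsin\alpha)=b$ there. So $A,B,K$ and $\bar g$, composed with $t(\sigma)$, are holomorphic and bounded on $E_r$.

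\emph{Step 2: solvability and stability.}
For $\psi\in L^2(-1,1)$ put $x_\psi(\sigma):=\xi+\int_{-1}^\sigma\psi$ and define
\[
F(\psi):=t'f(t,x_\psi,Kx_\psi+\uf),\qquad V\psi:=t'A_K(t)\int_{-1}^\sigma\psi .
\]
The collocation equations read $\psi=\Pi F(\psi)$, with $\tilde x=x_\psi$. By Gronwall's inequality, $\|(I-V)^{-1}\|\le c$ on $L^2$. The H\"older-$\frac12$ norm of $V\psi$ is at most $c\|\psi\|_2$, so (F2) and (F4) give $\|V-\Pi V\|\le cp^{-1/2}$. Hence $\|(I-\Pi V)^{-1}\|\le c$ if $\bar J$ is large.

Extend $g(t,\cdot)$ from the real unit ball to $\R^{n+m}$ by radial projection. The collocation equations are equivalent to
\[
\psi=(I-\Pi V)^{-1}\Pi\big[t'\big(A_K\xi+B\uf+g(t,x_\psi,Kx_\psi+\uf)\big)\big].
\]
By (F2), the right-hand side is Lipschitz in $\psi$ with constant $c\rho$, which is at most $\frac12$ if $\chi_0$ is small. There is thus a unique solution $\psi$, and $\|\psi\|_2\le c\chi$. It follows that $|(\tilde x,u)|\le c\chi<1$. The projection is therefore inactive and the inequalities in \eqref{eq:coll} hold. The contraction also gives
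\begin{equation}\label{eq:stab}
\|\psi_1-\psi\|_2\le c\|\psi_1-\Pi F(\psi_1)\|_2,\qquad\forall\psi_1\in L^2 .
\end{equation}
The same argument applies with $\bar g$ in place of $g$. Denote the corresponding objects by $\bar f,\bar F,\bar\psi,\bar x$ and $\bar u$. Taking $\psi_1=\bar\psi$ in \eqref{eq:stab} and using \eqref{eq:sur} yields
\begin{equation}\label{eq:close}
\|\bar\psi-\psi\|_2\le c\ell e^{-J}.
\end{equation}

\emph{Step 3: the surrogate solution is small on an ellipse.}
Let $x^{\mathrm c}$ solve $x'=t'\bar f(t,x,Kx+\uf)$ with $x(-1)=\xi$. Apply Gronwall's inequality along the rays from $-1$ in the convex set $E_r$. If $\chi_0$ is small, this shows that $x^{\mathrm c}$ extends holomorphically to $E_r$ with $|x^{\mathrm c}|\le c\chi$. Its derivative $\psi_1$ is bounded there by $c\ell\chi$.

Let $q$ be the Chebyshev series of $\psi_1$ truncated to degree $p-1$. Since $\psi_1=\bar F(\psi_1)$, the version of \eqref{eq:stab} for $\bar F$, together with (F1) and (F2), gives $\|\bar\psi-q\|_2\le c\ell\chi e^{-rp}$. By (F1) and (F3),
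\[
|\bar\psi|\le c\ell\chi\big(1+pe^{-(r-r')p}\big)\le c\ell\chi\qquad\text{on }E_{r'} .
\]
Hence $|(\bar x,\bar u)|\le c\chi<1$ on $E_{r'}$.

\emph{Step 4: cancellation of the residual.}
The function $\bar e:=\bar\psi-\bar F(\bar\psi)$ is holomorphic and bounded by $c\ell$ on $E_{r'}$, and it vanishes at the Gauss points. Since $\Pi\bar e=0$ and $2r'p\ge J$, facts (F1) and (F2) give $\|\bar e\|_2\le c\ell e^{-J/2}$.

Let $x^{\mathrm o}$ solve the open-loop equation $x'=t'\bar f(t,x,\bar u)$ with $x(-1)=\xi$. As in Step~3, it is holomorphic and bounded by $c\chi$ on $E_{r'}$. The difference $d:=\bar x-x^{\mathrm o}$ satisfies $d(-1)=0$ and
\[
d'=Md+\bar e,\qquad M:=t'\int_0^1\partial_x\bar f(t,x^{\mathrm o}+\vartheta d,\bar u)\dd\vartheta .
\]
The matrix $M$ is holomorphic and bounded by $c$ on $E_{r'}$, and so is its transition matrix $\Phi_M(1,\cdot)$. In the formula
\[
d(1)=\int_{-1}^1\Phi_M(1,\sigma)\bar e(\sigma)\dd\sigma
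\]
the integrand vanishes at every Gauss point. The integral therefore equals its own quadrature error, and (F1) gives $|d(1)|\le c\ell e^{-2r'p}\le c\ell e^{-J}$.

It remains to return to $g$. By \eqref{eq:sur}, \eqref{eq:close} and Gronwall's inequality, each of
\[
\|\tilde x-\bar x\|_\infty,\qquad\|u-\bar u\|_\infty,\qquad\|x^\sharp-x^{\mathrm o}\|_\infty,\qquad\|\psi-F(\psi)-\bar e\|_2
\]
is at most $c\ell e^{-J}$. This proves the endpoint bound, and also $\int|\res|\dd t=\int|\psi-F(\psi)|\dd\sigma\le c\ell e^{-J/2}$. Gronwall's inequality gives $|(x^\sharp,u)|\le c\chi<1$ and $\max|x^\sharp-\tilde x|\le c\int|\res|\dd t$.
\end{proof}

The two exponents in \eqref{eq:seg} make precise the observation in \cite{faqir} that numerical error is structured. Treating the residual as a disturbance would use only the bound $e^{-J/2}$. The error passed to the next segment, and then amplified by the plant, obeys the bound $e^{-J}$.

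\begin{theorem}[Attainment]\label{th:upper}
Let Assumptions~\ref{as:lin} and~\ref{as:exp} hold, and let $\kappa>\lambda_+$, $\eta>0$ and $\Delta>0$. There are $\epsilon,\rho_0>0$ such that, for each $\rho\in(0,\rho_0]$, the following holds for all sufficiently large $\tau$. If $\hat v,\hat\theta\le e^{-\kappa\tau}$, then Algorithm~\ref{alg} is feasible at every update and is safe, every IUT equals $\tau$, and
\[
C\le\Ny\big((1+\eta)\lambda_+\tau\big).
\]
\end{theorem}

\begin{proof}
Take $\epsilon$ so small that $\mu<\kappa$ and $(1+3\epsilon)^2(1-\epsilon)^{-3}\le1+\eta$. All $J_i$ are at least $\epsilon\lambda_+\tau$, which exceeds $\bar J$ for large $\tau$. Also $\sum_i\ell_i\le\tau+\bar\ell$.

\emph{Step 1: the prediction stays small.}
The prediction satisfies $\dot{\tilde x}=A_K\tilde x+B\uf_i+g+\res$, with $|B\uf_i+g|\le c\rho$. Over the segments to which Lemma~\ref{lem:seg} applies, the integral of $|\res|$ is at most $c\tau e^{-\epsilon\lambda_+\tau/2}\le\rho$. By Assumption~\ref{as:lin} there are constants $c_2\ge1$ and $\gamma'>0$ such that, on these segments,
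\begin{equation}\label{eq:pred}
|\tilde x(t)|\le c_2\big(e^{-\gamma'(t-t_k)}|y(t_k)|+\rho\big).
\end{equation}
Suppose that $|y(t_k)|\le3c_2\rho$, which is true for $k=0$ when $\tau$ is large. Choose $\rho_0$ with $c_2(3c_2+1)\rho_0\le\chi_0$. By induction over the segments, Lemma~\ref{lem:seg} applies to all of them, for every choice of offsets. The feasible set of the NLP is thus non-empty, and it is compact, so a minimizer exists. Every feasible point satisfies $|(\tilde x,u)|\le c\rho$ throughout, and $|\tilde x(t_k+\tau)|\le2c_2\rho$ for large $\tau$.

\emph{Step 2: the trigger does not fire.}
Apply $u$ on $[t_k,t_k+\tau]$ and let $\delta:=x-\tilde x$. While $|\delta|\le\rho$, the constraint \eqref{eq:con} holds if $\rho_0$ is small. Define $x^\sharp$ on each segment as in Lemma~\ref{lem:seg}. Within segments, the difference $x-x^\sharp$ solves a linear equation with forcing $v$ and matrix $A+E$, where $\|E(t)\|\le\rho$. Its initial norm is at most $\hat\theta$. At the end of segment $i$ it jumps by at most $c\ell_ie^{-J_i}$.

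Apply Assumption~\ref{as:exp} with a rate between $\lambda_+$ and $\mu$. Gronwall's inequality then bounds the transition matrix of $A+E$ by $ce^{\mu(t-s)}$ if $\rho_0$ is small. Using \eqref{eq:seg} and \eqref{eq:mesh},
\[
|\delta(t)|\le ce^{\mu\tau}(\hat\theta+\hat v)+c\sum_i\ell_ie^{\mu(\tau-s_i)-J_i}+ce^{-\epsilon\lambda_+\tau/2}
\le ce^{-(\kappa-\mu)\tau}+c\tau e^{-\epsilon\lambda_+\tau/2}.
\]
For large $\tau$ this gives $|\delta|+\hat\theta<\min\{\rho,\Delta\}$. By continuity the estimate holds on all of $[t_k,t_k+\tau]$. Hence \eqref{eq:con} holds there, $t_{k+1}=t_k+\tau$, and $|y(t_{k+1})|\le2c_2\rho+\rho\le3c_2\rho$. This closes the induction over $k$.

\emph{Step 3: counting nodes.}
For large $\tau$, \eqref{eq:mesh} gives
\[
p_i\le\frac{(1+\epsilon)J_i}{2r'}=\frac{1+\epsilon}{(1-\epsilon)^3}\cdot\frac{\ell_i\,\omega_{J_i}}{2\pi}.
\]
For $s\in[s_i,s_{i+1}]$ we have $J_i\le\mu(\tau+\bar\ell-s)+\epsilon\lambda_+\tau+1$. The right-hand side is at most $Y:=(1+3\epsilon)\lambda_+\tau$ for large $\tau$. Comparing the sum with an integral gives
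\[
\sum_i\ell_i\,\omega_{J_i}\le\frac1\mu\int_0^Yw^{-1}(\sigma)\dd\sigma=\frac{2\pi Y}{\mu}\Ny(Y).
\]
Thus $C\le\tau^{-1}\sum_ip_i\le(1+3\epsilon)(1-\epsilon)^{-3}\Ny(Y)$. The claim follows from \eqref{eq:scale} and the choice of $\epsilon$.
\end{proof}

\section{Trading Updates for Computation}\label{sec:law}

The two bounds solve Problem~\ref{prob} asymptotically whenever $\lambda_-=\lambda_+$, and in particular when $A$ is constant or periodic.

\begin{theorem}[Nyquist law]\label{th:law}
Let Assumptions~\ref{as:lin} and~\ref{as:exp} hold with $\lambda_-=\lambda_+=\lambda$. Let $\kappa>\lambda$ and $\hat v=\hat\theta=e^{-\kappa\tau}$. For every $\eta\in(0,1)$ there is $\rho_0>0$ such that, for each $\rho\in(0,\rho_0]$ and all sufficiently large $\tau$,
\[
\Ny\big((1-\eta)\lambda\tau\big)\le C^*(\tau)\le\Ny\big((1+\eta)\lambda\tau\big).
\]
\end{theorem}
\begin{proof}
Combine Theorems~\ref{th:lower} and~\ref{th:upper}.
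\end{proof}

\begin{table}[ht]
\centering
\caption{The law for three smoothness profiles, to leading order.}\label{tab}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c}
Time dependence & $w(\omega)$ & Mesh rate for mean IUT $\tau$\\ \hline\hline
Smoothness of order $a$ & $a\log(1+\omega)$ & $\log C^*\approx\lambda\tau/a$\\
Gevrey of index $1/\beta$ & $a\omega^\beta$ & $C^*\approx\frac{\beta}{2\pi(1+\beta)}(\lambda\tau/a)^{1/\beta}$\\
Analytic in $S_a$ & $a\omega$ & $C^*\approx\lambda\tau/(4\pi a)$
\end{tabular}
\end{table}

Table~\ref{tab} evaluates the law. The plant enters only through its dominant exponent, whereas the bounds in \cite{faqir} use a Lipschitz constant, which can be much larger. For $w(\omega)=a\omega^\beta$ with $0<\beta\le1$, Corollary~\ref{cor:uniform} shows that a uniform grid must be asymptotically denser than the optimal mesh by a factor of at least $1+1/\beta$. Algorithm~\ref{alg} ends up updating periodically, so no trigger improves on periodic updates in the worst case, to the precision of Theorem~\ref{th:law}.

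By \eqref{eq:scale}, $\Ny(\lambda\tau)$ grows at least linearly in $\tau$. In this regime, solving less often therefore raises the number of mesh points per unit time. Long IUTs pay off only if an update has a cost of its own, such as a transmission. For analytic models the best compromise is explicit.

\begin{corollary}[Best IUT]
Let Assumptions~\ref{as:lin} and~\ref{as:exp} hold with $w(\omega)=a\omega$ and $\lambda_-=\lambda_+=\lambda$. Suppose one update costs as much as $\Theta$ nodes. Put $\tau_\Theta:=\sqrt{4\pi a\Theta/\lambda}$, and let $\hat v=\hat\theta=e^{-\kappa\tau_\Theta}$ with $\kappa>\lambda$. For every $\eta\in(0,1)$, all sufficiently small $\rho>0$ and then all sufficiently large $\Theta$, every safe scheme has
\[
\Theta R+C\ge(1-\eta)\sqrt{\frac{\lambda\Theta}{\pi a}} .
\]
Algorithm~\ref{alg} with $\tau=\tau_\Theta$ has $\Theta R+C\le(1+\eta)\sqrt{\lambda\Theta/(\pi a)}$.
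\end{corollary}
\begin{proof}
The second claim follows from Theorem~\ref{th:upper}. For the first, if $R\ge2/\tau_\Theta$ then $\Theta R$ alone is at least $\sqrt{\lambda\Theta/(\pi a)}$. Otherwise, every $\tau\ge\tau_\Theta/2$ satisfies $\hat v\ge e^{-2\kappa\tau}$, so Theorem~\ref{th:lower} applies with $2\kappa$ in place of $\kappa$. It gives $C=\infty$ if $R=0$, and $RC\ge(1-\eta)\lambda/(4\pi a)$ if $R>0$. Now use $\Theta R+C\ge2\sqrt{\Theta RC}$.
\end{proof}

\section{Example: Inverted Pendulum with a Previewed Load}\label{sec:example}

Consider the pendulum
\[
\ddot\vartheta=\lambda^2\sin\vartheta+\upsilon+d(t),
\]
with control torque $\upsilon$ and the constraint $|(\vartheta,\dot\vartheta,\upsilon)|\le\varsigma$. A forecast returns the load $d$ at any requested instant. The load is known to be holomorphic and bounded by $\varsigma^2$ on $S_a$. In the variables $x=(\vartheta,\dot\vartheta)/\varsigma$ and $u=\upsilon/\varsigma$, with noise added, the plant has the form \eqref{eq:plant} with
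\[
A=\begin{bmatrix}0&1\\\lambda^2&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
g=\frac{\lambda^2(\sin\varsigma x_1-\varsigma x_1)+d(t)}{\varsigma}\,B .
\]
The pair $(A,B)$ is controllable and $\lambda_\pm=\lambda$. By Lemma~\ref{lem:strip}, $g\in\G(c\varsigma)$ for $w(\omega)=a\omega$. Theorem~\ref{th:upper} therefore applies when $\varsigma$ is small, and Theorem~\ref{th:lower} shows that its mesh rate is asymptotically optimal among schemes that are safe on this model class. The same rescaling applies to any analytic plant near an exponentially unstable equilibrium with a stabilizable linearization.

To leading order, each solve uses $\lambda\tau^2/(4\pi a)$ nodes, with density $\lambda(\tau-s)/(2\pi a)$ at time $s$ after the update. For $\lambda=3\,\mathrm s^{-1}$, $a=0.05\,\mathrm s$ and $\tau=4\,\mathrm s$, these formulas give about $76$ nodes per solve, against about $153$ for the uniform-grid bound of Corollary~\ref{cor:uniform}. These figures only illustrate the asymptotic formulas. We have not estimated how large $\tau$ must be for them to be accurate.

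\section{Conclusions}

Near an unstable equilibrium or periodic orbit, and under the stated smoothness and noise assumptions, the trade-off between update frequency and mesh size has an exact asymptotic form. It depends only on the dominant exponent of the plant and on the spectral decay of the model in time. No deterministic scheme that accesses the model by evaluation can improve on it in the worst case. Direct collocation attains it when the mesh is graded towards the next update, the nodes are spread evenly within segments, and the cancellation in the residual is taken into account.

Three questions remain open. The first is whether the same constant governs the total number of pointwise model evaluations, including solver iterations, for which Theorem~\ref{th:lower} is already a lower bound. The second is whether randomly chosen nodes can do better. The third is the exact law along references with $\lambda_-<\lambda_+$, where our two bounds do not meet.

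\end{document}
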